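# Exactly Linear Threshold Neurons and Order-Optimal Analog Synfire Chains from Identical Unreliable Synapses

Claude

*Autonomous unpublished manuscript*

**We determine how accurately a synfire chain with unreliable synapses can retain an analog value. We use the idealized model of Maass and Natschläger (2000), with synchronous threshold neurons in fully connected pools of size $N$ and with independent, identically distributed excitatory synapses. We first construct an amplitude distribution for which a neuron that receives $k\le M$ postsynaptic potentials fires with probability exactly $k/M$. We then show that for every fixed nonfailure probability $r>0$, a distribution tuned to $N$, $L$, and $r$ carries any activity level through $L$ layers with error $O(\sqrt{(\log L)/N})$, with probability at least 3/4. For $\log L\le N$, no homogeneous chain achieves a smaller order. Finally, we show that if the response of such pools tends to the identity as $N\to\infty$, then the subthreshold tail of the amplitude distribution has a unique scaling limit.**

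## 1 Introduction

In a space-rate code, an analog variable is represented by the fraction of neurons in a pool that fire. Maass and Natschläger (2000) observed that even the function $x/2$ is hard to compute in this code, because identical neurons with identical reliable synapses fire either all together or not at all. They showed that synaptic unreliability produces a graded, approximately sigmoidal response. On this basis they proposed an analog version of the synfire chain of Abeles (1991).

A chain, however, iterates its response function. A sigmoid drives activity toward a few fixed points. Even a perfectly linear response lets sampling noise erase the input after about $N$ layers. This raises the question of how long an analog synfire chain can remain analog if its synaptic amplitude distribution is chosen as well as possible.

Earlier work on homogeneous chains suggests a short lifetime. Nowotny and Huerta (2003) found that activity becomes bimodal within a few layers. Cayco-Gajic and Shea-Brown (2013), whose model is closest to ours, obtained approximate rate propagation through shallow networks of threshold neurons with failing synapses. Other approaches add background noise (van Rossum, Turrigiano, & Nelson, 2002) or gating pulses (Sornborger, Wang, & Tao, 2015).

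It is a familiar idea that many discrete attractors protect an analog value against noise (Koulakov, Raghavachari, Kepecs, & Lisman, 2002; Kilpatrick, Ermentrout, & Doiron, 2013). The difficulty is to obtain them from identical components. A nontrivial monotone gate has at most one interior fixed point (Moore & Shannon, 1956). Papadimitriou, Petti, and Vempala (2016) obtained staircases by drawing each unit from a mixture of AND/OR trees. In our setting, each unit only compares a sum of independent, identically distributed amplitudes with a fixed threshold, which restricts the possible responses (Esary, Marshall, & Proschan, 1973).

We show that, up to constant factors, this restriction costs nothing. Table 1 summarizes the results.

**Table 1: Synaptic Properties and Their Consequences in Homogeneous Excitatory Pools.**

| Synapse level | Network level |
|---|---|
| A specific long-tailed quantal distribution | Exactly linear response, without systematic noise |
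| A convolution root of that distribution, with the threshold lowered by half a quantum | Accuracy $2/M$ for $e^{\Omega(N/M^2)}$ layers, if $M^2/(rN)$ is small |
| Logarithmic amplitude tail | Necessary for an identity response as $N\to\infty$ |

Section 2 constructs the linear neuron. This amounts to an inverse first-passage problem in which the barrier and the starting point are fixed and only the step distribution is free. (Davis and Pistorius, 2015, solve a fixed-barrier problem by a time change and a random start.) Section 3 determines the optimal order of the error of a chain. Section 4 shows that the tail of our amplitude distribution is forced.

## 2 Exactly Linear Computation in a Space-Rate Code

**2.1 Definition of the Model.** Every neuron of a pool $U$ is connected to every neuron of a pool $V$, and both pools have size $N$. A spike is transmitted with the nonfailure probability $r\in(0,1]$. It then causes an excitatory postsynaptic potential (EPSP) with a random amplitude $a>0$. We write $\xi$ for the contribution of one spike, so that $\xi=0$ after a failure and $\xi=a$ otherwise. All synapses are independent and have the same distribution.

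A neuron fires if its summed input is at least a common threshold $\theta>0$. If $k$ neurons of $U$ fire, the neurons of $V$ therefore fire independently with probability

$$p(k)=P\{\xi_1+\dots+\xi_k\ge\theta\}. \tag{2.1}$$

A *homogeneous chain* is a sequence of pools connected in this way. Its spike counts $X_0,X_1,\dots$ form a Markov chain with $X_{\ell+1}\sim\mathrm{Bin}(N,p(X_\ell))$. The analog value in layer $\ell$ is $x_\ell=X_\ell/N$.

**Theorem 1.** *For every integer $M\ge2$, there are independent, identically distributed positive integer amplitudes $a_1,a_2,\dots$ such that*

$$P\{a_1+\dots+a_k\ge M\}=k/M\qquad(k=0,1,\dots,M).$$

For $M=3$, for example, the amplitudes $1$, $2$, and "at least $3$" have probabilities $1/\sqrt3$, $2/3-1/\sqrt3$, and $1/3$. In general, the required identities form a triangular system of equations, and the problem is to show that its solution is nonnegative.

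Our distributions are discrete. Adding a sufficiently small nonnegative jitter gives them densities without changing any firing probability.

**2.2 Construction of the Amplitude Distribution.** Fix $M\ge2$, and let $\mathbb H$ be the open upper half-plane. We obtain the generating function of the amplitudes by solving

$$\int_w^z\frac{ds}{s^M(1-s)}=\frac{w^{1-M}}{M(1-w)}\qquad(0<w<z<1) \tag{2.2}$$

for $w$. The following lemma is proved in section A.1.

**Lemma 1.** *Equation 2.2 defines an increasing bijection $w=G(z)$ of $(0,1)$. It extends holomorphically to $\mathbb C\setminus[1,\infty)$, with $G(0)=0$ and $G(\mathbb H)\subset\mathbb H$, and $G(z)\to\infty$ as $z\to\infty$ in $\mathbb H$. It satisfies*

$$\frac{G'(z)}{M\,G(z)^M(1-G(z))^2}=\frac1{z^M(1-z)}. \tag{2.3}$$

*The function $g(z)=G(z)/z$ is positive on $(-\infty,1)$, and $0\le\arg g\le\pi/(M-1)$ on $\mathbb H$.*

We use two facts about functions $f$ that are holomorphic on $\mathbb C\setminus[1,\infty)$, are real on $(-\infty,1)$, and satisfy $\operatorname{Im}f\ge0$ on $\mathbb H$.

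- If $\operatorname{Im}f\le\pi\rho$ on $\mathbb H$, then $f(z)=f(0)+\int_1^\infty\big(\frac1{u-z}-\frac1u\big)\chi(u)\,du$ with $0\le\chi\le\rho$. This is the Nevanlinna representation together with Stieltjes inversion (Donoghue, 1974).
- If $f\ge0$ on $(-\infty,1)$, then its Taylor coefficients at $0$ are the moments of a finite positive measure on $[0,1]$ (Liu & Pego, 2016, theorem 1).

We apply the first fact to $\log g$. Since $g(1-)=1$, we obtain

$$\log g(z)=\sum_{i\ge1}\nu_i(z^i-1),\qquad 0\le i\nu_i\le\frac1{M-1},\qquad\sum_i\nu_i<\infty. \tag{2.4}$$

Hence there is a nondecreasing, integer-valued compound Poisson process $Y(t)$ with $Ez^{Y(t)}=g(z)^t$. The amplitudes in theorem 1 will be copies of $1+Y(1)$.

**2.3 The Linear Response.** We prove an identity for real $t$, because section 3 requires it between the integers.

**Lemma 2.** *For every real $t\in(0,M-1]$, there is a random variable $W_t\in[0,1)$ such that*

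$$P\{Y(t)\ge n\}=EW_t^{\,n}\quad(n=1,2,\dots),\qquad EW_t^{\,M-t}=t/M. \tag{2.5}$$

*Proof.* By lemma 1, the second fact applies to $g^t$. Thus $P\{Y(t)=n\}=\int s^n\mu(ds)$ for a positive measure $\mu$ on $[0,1]$. Summing over $n$ shows that $\mu(ds)/(1-s)$ is a probability distribution on $[0,1)$. Let $W=W_t$ have this distribution. The first identity follows, as does

$$\frac{1-g(z)^t}{1-z}=E\,\frac{W}{1-Wz}\qquad(z\notin[1,\infty)).$$

Let $\Lambda$ be the line $\operatorname{Re}z=1/2$, oriented upward. For $y\ge1$ and $s\in[0,1]$, closing the contour to the right gives

$$\frac1{2\pi i}\int_\Lambda z^{-y}\frac{s}{1-sz}\,dz=s^y .$$

The integrand is bounded by $|z|^{-y}/|1-z|$, so we may average over $s=W$. Take $y=M-t$ and subtract the result from the case $s=1$. By equation 2.3,

$$1-EW^{M-t}=\frac1{2\pi i}\int_\Lambda\frac{G(z)^t\,dz}{z^M(1-z)}=\frac1{2\pi i}\int_{G(\Lambda)}\frac{w^{t-M}\,dw}{M(1-w)^2},$$

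with principal powers throughout.

The curve $G(\Lambda)$ runs from infinity in the lower half-plane to infinity in $\mathbb H$. It meets the real axis only at $G(1/2)\in(0,1)$. The last integrand is $O(|w|^{-3})$, so we may deform this curve to $\Lambda$ and close it to the right. The double pole at $w=1$ contributes $(M-t)/M$. ∎

*Proof of theorem 1.* The sum of $k$ copies of $1+Y(1)$ is distributed as $k+Y(k)$. For $1\le k\le M-1$, equation 2.5 gives $P\{Y(k)\ge M-k\}=k/M$. The cases $k=0$ and $k=M$ are immediate. ∎

**2.4 Exact Removal of the Systematic Noise.** Consider now $n$ presynaptic pools $U_1,\dots,U_n$ of size $N$, with nonfailure probabilities $r_i>0$ and a common amplitude distribution. Each neuron of $U_i$ fires with probability $x_i$. Let $y$ be the firing probability of a postsynaptic neuron.

Maass and Natschläger (2000) speak of *systematic noise* when $y$ is not a function of a single weighted sum of the $x_i$. They showed that a common amplitude distribution removes this noise in their large-pool approximation. For finite pools, only a linear response removes it.

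**Theorem 2.** *(a) With the amplitudes of theorem 1 and $\theta=M=nN\ge2$, we have $y=\sum_i(r_i/n)x_i$. This holds even if the presynaptic spikes are arbitrarily correlated.*

*(b) Conversely, let $n\ge2$ and let the presynaptic neurons fire independently. Suppose that for some common amplitude distribution and threshold, $y$ is a function of a single weighted sum on $[0,1]^n$. Then $q_k=P\{a_1+\dots+a_k\ge\theta\}$ is proportional to $k$ for $0\le k\le nN$.*

In particular, $n=1$ and $r_1=1/2$ give exactly $y=x/2$.

*Proof.* Let $R$ be the number of transmitted spikes. In part a, $y=ER/M$, which is the stated sum.

For part b, write $q_k=\sum_{j=1}^{nN}d_j\binom kj$. Then $y=\sum_jd_je_j(x)$, where $e_j$ is the coefficient of $s^j$ in $\prod_i(1+sr_ix_i)^N$. If $y$ depends only on $w\cdot x$, then each homogeneous part $d_je_j$ is a multiple of $(w\cdot x)^j$.

Suppose that $d_j\ne0$ for some $j\ge2$. Since $e_j$ involves every variable, all $w_i$ are nonzero. Hence $x_1^j$ occurs in $e_j$, and $j\le N$. Moreover, the coefficients of $x_1^{j-i}x_2^i$ in $e_j$, divided by $\binom ji$, must form a geometric progression. But their first two successive ratios are

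$$\frac{r_2}{r_1}\,\frac N{N-j+1}\qquad\text{and}\qquad\frac{r_2}{r_1}\,\frac{N-1}{N-j+2},$$

which differ. Thus $q_k=d_1k$. ∎

## 3 The Lifetime of an Analog Value in a Synfire Chain

With $M=N$ and $r=1$, theorem 1 turns the chain into the neutral Wright–Fisher model. Its mean squared error is $x_0(1-x_0)\big(1-(1-1/N)^L\big)$, so the value is lost after order $N$ layers. A modification of the construction corrects these errors. Throughout this section, $c=10^{-8}$; we have not optimized this constant.

**Theorem 3.** *Let $r\in(0,1]$, and let $M\ge2$ be an integer with $M^2\le crN$. There is a homogeneous chain with nonfailure probability $r$ such that for every initial value $x_0$ and every $L$,*

$$P\Big\{\max_{\ell\le L}|x_\ell-x_0|>\frac2M\Big\}\le2(L+1)\,e^{-cN/M^2}. \tag{3.1}$$

The corresponding lower bound allows arbitrary response functions, which may differ between layers.

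**Theorem 4.** *Let $L\ge4$ and $X_{\ell+1}\sim\mathrm{Bin}(N,p_\ell(X_\ell))$, with arbitrary functions $p_\ell$ taking values in $[0,1]$. Suppose that a decoder recovers each of $K$ initial counts from $X_L$ with probability at least $3/4$. Then*

$$K\le14+22\sqrt{N/\ln L}.$$

Let $\varepsilon_r(N,L)$ be the infimum of all $\varepsilon$ for which some homogeneous chain with nonfailure probability $r$ satisfies $P\{|x_L-x_0|\le\varepsilon\}\ge3/4$ for every $x_0$.

**Corollary 1.** *There is an absolute constant $C$ such that for $N\ge72^2$ and $L\ge4$,*

$$\frac1{144}\min\Big\{1,\sqrt{\frac{\ln L}N}\Big\}\le\varepsilon_r(N,L)\le C\min\Big\{1,\sqrt{\frac{\max(\ln L,\,1/r)}N}\Big\}.$$

The two bounds have the same order for fixed $r$, and also uniformly for $r\ge1/\ln L$.

**3.1 A Restoring Force from Quantal Amplitudes.** For theorem 3, we put $m=rN/M$ and choose

$$a\overset d=\frac1m+Y\Big(\frac1m\Big),\qquad\theta=M-\frac12 . \tag{3.2}$$

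An EPSP thus consists of a small fixed part and, occasionally, a whole number of large quanta. After $R$ successful transmissions, a neuron fires with probability $F(R/m)$, where

$$F(t)=P\{t+Y(t)\ge M-\tfrac12\}=P\{Y(t)\ge M-j\},\qquad j=\lfloor t+\tfrac12\rfloor .$$

The function $F$ is nondecreasing, and theorem 1 gives $F(j)=j/M$ for $j=0,\dots,M$. The next lemma shows that the response pulls toward these levels. Put $\Delta(t)=MF(t)-t$ and $\delta=1/16000$.

**Lemma 3.** *(a) Let $0<t\le M-1$ and $j=\lfloor t+\frac12\rfloor$. If $t\ge j+\frac18$, then $\Delta(t)\le-\delta t/M$. If $t\le j-\frac18$, then $\Delta(t)\ge\delta t/M$.*

*(b) For all $t\ge0$, we have $|\Delta(t)|\le6t/M+(t-M)_+$.*

*Proof.* We begin with a tail estimate. Let $w=1-1/(3M)$ and $z=G^{-1}(w)$. Since $w^{M-1}\ge2/3$, equation 2.2 gives

$$\ln\frac{1-w}{1-z}\le3w^{1-M}\le\frac92 .$$

Hence $1-z\ge1/(300M)$. Also $-\ln g(z)\le-\ln w\le2/(5M)$. Markov's inequality yields

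$$P\{Y(t)\ge600M\}\le\frac{1-g(z)^t}{1-z^{600M}}\le\frac{2t}{5M(1-e^{-2})}\le\frac t{2M}. \tag{3.3}$$

The function $h(y)=\ln EW_t^y$ is convex for $y>0$. Put $y_0=M-t$. Equations 2.5 and 3.3 give $h(y_0)=\ln(t/M)$ and $h(600M)\le h(y_0)-\ln2$. By convexity,

$$\frac{h(y)-h(y_0)}{y-y_0}\le-\kappa,\qquad\kappa=\frac1{1000M},$$

for $0<y\le600M$ with $y\ne y_0$. Now take $y=M-j$, so that $e^{h(y)}=F(t)$ and $y-y_0=t-j$. We obtain $MF(t)\le te^{-\kappa(t-j)}$ for $t>j$, and $MF(t)\ge te^{\kappa(j-t)}$ for $t<j$. Both $1-e^{-\kappa/8}$ and $e^{\kappa/8}-1$ are at least $\kappa/16=\delta/M$. This proves part a.

For part b, first let $0<t\le M/2$ and $n=\lfloor M-t\rfloor\ge M/3$. Both $M-t$ and $M-j$ lie in $[n,n+1]$. By equation 2.5,

$$|F(t)-t/M|\le EW_t^n-EW_t^{n+1}=P\{Y(t)=n\}.$$

Differentiating $g^t$ and using equation 2.4 gives

$$nP\{Y(t)=n\}=t\sum_{i=1}^n i\nu_i\,P\{Y(t)=n-i\}\le\frac t{M-1}.$$

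Hence $|\Delta(t)|\le6t/M$. For $M/2\le t\le M$, monotonicity of $F$ and its values at the integers give $|\Delta(t)|\le1\le2t/M$. For $t\ge M$, we have $F(t)=1$. ∎

**3.2 Taking Transmission Failures into Account.** Suppose that $k$ presynaptic neurons fire. Then $p(k)=EF(T)$, where $T=R/m$ and $R\sim\mathrm{Bin}(k,r)$. With $\eta=M^2/(rN)\le c$, we have

$$t:=ET=Mk/N,\qquad\operatorname{Var}T\le\eta t/M\le\eta .$$

Put $\gamma=\delta/(2M)$. We claim that for integers $j$,

$$\begin{aligned}Np(k)&\le(1-\gamma)k&&\text{if }t\in[j+\tfrac14,\,j+\tfrac38],\quad0\le j\le M-2,\\Np(k)&\ge(1+\gamma)k&&\text{if }t\in[j-\tfrac38,\,j-\tfrac14],\quad1\le j\le M-1.\end{aligned} \tag{3.4}$$

Let $\mathcal E$ be the event $|T-t|\ge1/8$. Then

$$E[T;\mathcal E]\le tP(\mathcal E)+E[|T-t|;\mathcal E]\le(64t+8)\operatorname{Var}T\le72\eta t .$$

Since $t\le M-1$, we also have $E(T-M)_+\le E(T-t)^2\le\eta t/M$.

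In the first case of equation 3.4, we apply lemma 3a off $\mathcal E$ and lemma 3b on $\mathcal E$. This gives

$$E\Delta(T)\le-\frac{\delta t}M+\frac7ME[T;\mathcal E]+\frac{\eta t}M\le\frac tM(-\delta+505\eta)\le-\gamma t .$$

In the second case, the same calculation gives $E\Delta(T)\ge\gamma t$. Since $Np(k)=(N/M)(t+E\Delta(T))$, the claim follows.

**3.3 Confinement of the Firing Activity.** We now prove theorem 3 by showing that each interval in equation 3.4 is a barrier.

For $0\le j\le M-2$, put $k_1=\lceil N(j+\frac14)/M\rceil$ and $k_2=N(j+\frac38)/M$. Since $N\ge16M$, we have $k_2-k_1\ge N/(16M)$. The binomial distribution satisfies

$$E\big[e^{\gamma X_{\ell+1}}\mid X_\ell=k\big]\le\exp\big(Np(k)(e^\gamma-1)\big).$$

For $k_1\le k\le k_2$, this is at most $e^{\gamma k}$, by equation 3.4 and the inequality $(1-\gamma)(e^\gamma-1)\le\gamma$. For $k<k_1$, it is at most $e^{\gamma k_1}$, because $p$ is nondecreasing.

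Suppose that $X_0\le k_1$, and let $\sigma$ be the first layer with $X_\sigma>k_2$. Each step increases the expectation of the stopped process $e^{\gamma X_{\ell\wedge\sigma}}$ by at most $e^{\gamma k_1}$. Hence $Ee^{\gamma X_{L\wedge\sigma}}\le(L+1)e^{\gamma k_1}$, and

$$P\{\sigma\le L\}\le(L+1)e^{-\gamma(k_2-k_1)}\le(L+1)e^{-cN/M^2}.$$

For a downward crossing, let $1\le j\le M-1$, $k_1=\lfloor N(j-\frac14)/M\rfloor$, and $k_2=N(j-\frac38)/M$. We use $e^{-\gamma X_\ell}$ and the inequality $(1+\gamma)(1-e^{-\gamma})\ge\gamma$. This gives the same bound for the probability of falling below $k_2$ from $X_0\ge k_1$.

Now let $t_0=Mx_0$. If $t_0\le M-2$, the upper barrier with $j=\lceil t_0\rceil$ keeps $Mx_\ell\le t_0+2$. If $t_0\ge2$, the lower barrier with $j=\lceil t_0\rceil-1$ keeps $Mx_\ell\ge t_0-2$. In the remaining cases, the respective inequality holds automatically. Adding the two crossing probabilities proves equation 3.1. ∎

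**3.4 Optimality.** The proof of theorem 4 is a coalescence argument. It is related to the bounds of Niesen, Fragouli, and Tuninetti (2007) for cascades of channels with relays of bounded block length.

*Proof of theorem 4.* Write firing probabilities as $\sin^2\omega$ with $\omega\in[0,\pi/2]$. Divide this interval into

$$J=\max\big\{2,\big\lceil\pi\sqrt{N/\ln L}\,\big\rceil\big\}$$

equal cells. Let $Q$ and $Q'$ be binomial distributions whose parameters $\omega,\omega'$ lie in the same cell. Since $\cos u\ge e^{-u^2}$ for $|u|\le1$,

$$\sum_k\sqrt{Q(k)Q'(k)}=\cos^N(\omega-\omega')\ge e^{-N\pi^2/(4J^2)}\ge L^{-1/4}.$$

By the Cauchy–Schwarz inequality, $\sum_k\min\{Q(k),Q'(k)\}\ge\frac12L^{-1/2}\ge1/L$. Thus $Q$ and $Q'$ can be coupled so that they agree with probability at least $1/L$.

We run the chain from all $K$ initial counts at once, keeping copies together after they meet. Let $n_\ell$ be the number of distinct states in layer $\ell$. Among these states, we can form at least $(n_\ell-J)/2$ disjoint pairs whose next firing probabilities share a cell. We couple each pair as above. Every copy keeps its correct transition law, and

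$$E[n_{\ell+1}-J\mid\text{past}]\le\Big(1-\frac1{2L}\Big)(n_\ell-J).$$

Hence $En_L\le J+e^{-1/2}K$. At most $n_L$ copies are decoded correctly, so $3K/4\le J+e^{-1/2}K$. This gives $K\le7J\le14+22\sqrt{N/\ln L}$. ∎

*Proof of corollary 1.* Put $u=\min\{1,\sqrt{(\ln L)/N}\}$. A chain with accuracy $\varepsilon$ distinguishes initial counts that are spaced $\lfloor2\varepsilon N\rfloor+1$ apart. Theorem 4 therefore gives $2\varepsilon+1/N\ge u/36$. Since $1/N\le u/\sqrt N\le u/72$, the lower bound follows.

For the upper bound, put $\rho=\max(\ln L,1/r)/N$ and $M=\lfloor\sqrt{c/(3\rho)}\rfloor$. If $M\ge2$, theorem 3 gives an error of at most $2/M=O(\sqrt\rho)$, except with probability $2(L+1)L^{-3}\le1/4$. If $M<2$, the trivial bound $\varepsilon\le1$ suffices. ∎

## 4 The Amplitude Distribution of a Faithful Synapse

Our constructions use rare, large EPSPs. We now show that this feature is shared by all large homogeneous excitatory pools that copy their input accurately through even one layer.

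**Theorem 5.** *There is a nonincreasing function $\tau$ on $(0,1)$, with $\tau(s)\sim\ln(1/s)$ as $s\to0$, that has the following property. Let $\xi^{(N)}\ge0$ and $\theta_N>0$ be any sequence of synaptic contributions and thresholds whose responses, given by equation 2.1, satisfy $p_N(\lfloor Nx\rfloor)\to x$ for every $x\in(0,1)$. Then*

$$N\,P\{\xi^{(N)}>s\theta_N\}\to\tau(s)$$

*at every continuity point $s$ of $\tau$.*

The proof is given in section A.2. The hypothesis holds for the amplitudes of theorem 1 with $M=N$ and $r=1$.

The quantity $\tau(s)$ is the limiting expected number of EPSPs larger than $s\theta$ that a neuron receives from a fully active pool. It is positive for small $s$, so individual EPSPs remain comparable to the threshold however large the pool is. Weak EPSPs are approximately log-uniform in size: on average, there is one for each factor of $e$ in amplitude.

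## 5 Discussion

We have determined the order of accuracy that an analog synfire chain can reach with identical neurons and identically distributed synapses. In section 2 we showed that the sigmoidal response is not inherent in the model. With a suitable amplitude distribution, the firing probability of a threshold neuron is exactly linear, and its nonfailure probabilities act as weights.

In section 3 we showed that the quantal structure of this distribution also provides error correction. A value can be held to accuracy $2/M$ for exponentially many layers in $N/M^2$, without inhibition, background input, or differences between neurons. The lower bound shows that for fixed $r$, other response mechanisms can improve the accuracy by at most a constant factor, provided that the neurons of each pool fire independently with a common probability.

These results concern the synchronous threshold model. They do not account for the time course of postsynaptic potentials or for refractoriness. The amplitudes must be tuned, and we have not studied how they could be learned. Theorems 1 and 2 are exact for finite pools, but the constant in theorem 3 makes it an asymptotic statement. The long tail required by theorem 5 resembles the coexistence of a few strong and many weak cortical connections (Song, Sjöström, Reigl, Nelson, & Chklovskii, 2005), although we claim no quantitative agreement.

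## Appendix

**A.1 Proof of Lemma 1.** For $z\notin[0,1]$, define

$$A(z)=\int_0^1\frac{s^{M-1}}{s-z}\,ds,\qquad B(z)=\int_0^1\frac{s^{M-1}(1-s)}{s-z}\,ds .$$

Both functions map $\mathbb H$ into $\mathbb H$. Polynomial division and partial fractions give

$$\begin{aligned}\Psi(z)&:=z^{1-M}A(z)=\operatorname{Log}\frac{z-1}z+\sum_{k=1}^{M-1}\frac{z^{-k}}k,\\ \Omega(w)&:=\frac{w^{1-M}B(w)}{1-w}=\Psi(w)-\frac{w^{1-M}}{M(1-w)}.\end{aligned} \tag{A.1}$$

Their derivatives are

$$\Psi'(z)=-\frac1{z^M(1-z)},\qquad\Omega'(w)=-\frac1{Mw^M(1-w)^2}.$$

On $(0,1)$ we use boundary values from $\mathbb H$. Equation 2.2 then reads $\Omega(w)=\Psi(z)$, and equation 2.3 is its derivative.

*The real axis.* On $(0,1)$, both $\Psi$ and $\Omega$ have imaginary part $\pi$, and their real parts decrease from $+\infty$ to $-\infty$. On $(-\infty,0)$, both $(-1)^{M-1}\Psi$ and $(-1)^{M-1}\Omega$ increase from $0$ to $\infty$. Hence $\Omega(G)=\Psi$ defines an increasing analytic bijection $G$ of each of these intervals, with $G'>0$.

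Near the origin, substitute $w=zg$ with $g>0$. The logarithmic terms in $\Omega(zg)-\Psi(z)$ combine to $\operatorname{Log}(1-zg)-\operatorname{Log}(1-z)-\operatorname{Log}g$. Therefore $z^{M-1}(\Omega(zg)-\Psi(z))$ extends analytically to $z=0$, where it equals

$$\frac{g^{1-M}/M-1}{M-1}.$$

This expression has a simple zero at $g=M^{-1/(M-1)}$. By the implicit function theorem, the two branches of $G$ join analytically at $0$. Thus $G$ is analytic near $(-\infty,1)$, and $G(z)/z>0$ on this interval.

*The upper half-plane.* With principal logarithms, the functions

$$\alpha(z)=(1-M)\operatorname{Log}z+\operatorname{Log}A(z),$$

$$\beta(w)=(1-M)\operatorname{Log}w+\operatorname{Log}B(w)-\operatorname{Log}(1-w)$$

are logarithms of $\Psi$ and $\Omega$ on $\mathbb H$. The function $\beta$ extends continuously to $\mathbb R\setminus\{0,1\}$, with these boundary values:

- For $w<0$, $\operatorname{Im}\beta=(1-M)\pi$.
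- For $w>1$, $\operatorname{Im}\beta=2\pi$.
- For $0<w<1$, $0<\operatorname{Im}\beta<\pi$ and $\operatorname{Im}e^\beta=\pi$.

Moreover, $\operatorname{Re}\beta\to+\infty$ as $w\to0$ or $w\to1$, and $\operatorname{Re}\beta\to-\infty$ as $w\to\infty$. Hence $\beta$ is a proper map on $\overline{\mathbb H}\setminus\{0,1\}$, and the set $\Gamma$ of its boundary values is closed.

The key observation is that $\alpha(\mathbb H)$ does not meet $\Gamma$. The bounds $(1-M)\pi<\operatorname{Im}\alpha<\pi$ exclude the first two kinds of boundary value. If $\operatorname{Im}\alpha(z)>0$, then $(M-1)\arg z<\pi$. In that case every term $z^{-k}$ in equation A.1 has negative imaginary part, so that $\operatorname{Im}\Psi(z)<\pi$. This excludes the third kind.

Let $D$ be the component of $\mathbb C\setminus\Gamma$ that contains $\alpha(\mathbb H)$. For $z\in\mathbb H$ near $-1$, we have $G(z)\in\mathbb H$ and $\beta(G(z))=\alpha(z)$, because the difference lies in $2\pi i\mathbb Z$ and vanishes at $-1$. In particular, $\beta^{-1}(D)$ is nonempty. The map $\beta:\beta^{-1}(D)\to D$ is proper and has a nonvanishing derivative, so it is a covering.

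Since $\mathbb H$ is simply connected, $\alpha$ lifts to a holomorphic map $G:\mathbb H\to\mathbb H$ with $\beta\circ G=\alpha$ that agrees with the previous $G$ near $-1$. The identity theorem and reflection give the extension to $\mathbb C\setminus[1,\infty)$. As $z\to\infty$ in $\mathbb H$, we have $\operatorname{Re}\alpha(z)\to-\infty$, which forces $G(z)\to\infty$.

*The argument of $g$.* The function $v=\arg G-\arg z=\operatorname{Im}\log g$ is bounded and harmonic on $\mathbb H$, and it vanishes on $(-\infty,1)$. Taking imaginary parts in $\beta\circ G=\alpha$ gives

$$(M-1)v=\arg B(G)-\arg(1-G)-\arg A(z)<2\pi-\arg A(z).$$

As $z$ approaches a point of $(1,\infty)$, we have $\arg z\to0$ and $\arg A(z)\to\pi$. All limit values of $v$ there consequently lie in $[0,\pi/(M-1)]$. The maximum principle for bounded harmonic functions allows the two exceptional boundary points $1$ and $\infty$, and it gives the same bounds throughout $\mathbb H$. ∎

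**A.2 Proof of Theorem 5.** We rescale so that $\theta_N=1$ and replace $\xi=\xi^{(N)}$ by $\min(\xi,1)$. This affects neither the hypothesis nor the conclusion.

*Subsequential limits.* We have

$$1-p_N(k)\le e\,(Ee^{-\xi})^k\le\exp(1-kE\xi/2).$$

Taking $k=\lfloor N/2\rfloor$ shows that $NE\xi$ is bounded. Every subsequence therefore has a further subsequence along which the measures $Ns\,P\{\xi\in ds\}$ converge weakly on $[0,1]$. Write the limit as an atom of mass $b$ at $0$ plus a measure $s\,\nu(ds)$ on $(0,1]$, and put $\tau(s)=\nu((s,1])$. Along this subsequence, $NP\{\xi>s\}\to\tau(s)$ at the continuity points of $\tau$ in $(0,1)$.

By convergence of Laplace transforms, $\xi_1+\dots+\xi_{\lfloor Nx\rfloor}$ converges in distribution to $Z(x)$, where $Z$ is the subordinator with Laplace exponent

$$\psi(\lambda)=b\lambda+\int(1-e^{-\lambda s})\,\nu(ds)=b\lambda+\lambda\int_0^1e^{-\lambda s}\tau(s)\,ds .$$

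The hypothesis gives $P\{Z(x)<1\}\le1-x\le P\{Z(x)\le1\}$ for $0<x<1$. The second inequality excludes $b>1$. If $b<1$, then $P\{Z(1)<1\}>0$, because the sum of the jumps is arbitrarily small with positive probability. This contradicts the first inequality as $x\to1$. Hence $b=1$.

Since $Z$ is strictly increasing, $P\{Z(x)=1\}>0$ for at most countably many $x$. Thus

$$P\{Z(x)\le1\}=(1-x)_+\qquad\text{for almost every }x>0. \tag{A.2}$$

*An identity for the exponent.* We use a continuous analog of the generating function of the Faber polynomials. For $\lambda,u\ge0$, let

$$h_\lambda(u)=\int_{s>u}e^{-\lambda(s-u)}\nu(ds)\le h_0(u),$$

and let a hat denote the Laplace transform. For $\zeta>\lambda$, we have $(\psi(\zeta)-\psi(\lambda))/(\zeta-\lambda)=1+\hat h_\lambda(\zeta)$. Consequently,

$$-\ln\Big(1-\frac{\psi(\lambda)}{\psi(\zeta)}\Big)=-\ln\Big(1-\frac\lambda\zeta\Big)+\ln(1+\hat h_0(\zeta))-\ln(1+\hat h_\lambda(\zeta)). \tag{A.3}$$

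Each term is a Laplace transform in $\zeta$ for large $\zeta$. By Frullani's integral, the left-hand side is the transform of the measure

$$\int_0^\infty\frac{e^{x\psi(\lambda)}-1}x\,P\{Z(x)\in du\}\,dx,$$

and the first term on the right is the transform of $(e^{\lambda u}-1)\,du/u$.

Choose $\zeta_0$ with $\hat h_0(\zeta_0)\le1/2$. For $\zeta\ge\zeta_0$, the function $\ln(1+\hat h_\lambda)$ is the transform of $\sum_{n\ge1}(-1)^{n+1}h_\lambda^{*n}/n$. The $L^1$ norm of this series on $[0,1]$ is at most $e^{\zeta_0}\ln2$, uniformly in $\lambda$.

We invert equation A.3, evaluate the resulting measures on $[0,1]$, and use equation A.2. This gives

$$I(\psi(\lambda))=\int_0^1\frac{e^{\lambda u}-1}u\,du+O(1),\qquad I(q):=\int_0^1\frac{e^{qx}-1}x(1-x)\,dx. \tag{A.4}$$

*The logarithmic tail.* The derivative $I'(q)=(e^q-1-q)/q^2$ is increasing, and $I(q)\sim e^q/q^2$. The right-hand side of the first identity in equation A.4 is asymptotic to $e^\lambda/\lambda$. Since $\psi(\lambda)\sim\lambda$, it follows that

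$$\psi(\lambda)=\lambda+\ln\lambda+o(1).$$

Thus $\int_0^1e^{-\lambda s}\tau(s)\,ds\sim(\ln\lambda)/\lambda$. Karamata's Tauberian theorem gives $\int_0^s\tau\sim s\ln(1/s)$, and the monotone density theorem gives $\tau(s)\sim\ln(1/s)$ (Bingham, Goldie, & Teugels, 1987, section 1.7).

*Uniqueness.* Let $\psi_1,\psi_2$ be two limits, possibly of different sequences, with tails $\tau_1,\tau_2$. Both satisfy equation A.4 and $\psi_i(\lambda)\ge\lambda$. Hence

$$|\psi_1(\lambda)-\psi_2(\lambda)|=O(1/I'(\lambda))=O(\lambda^2e^{-\lambda}).$$

For $f=\tau_1-\tau_2$, this means that $\int_0^1e^{-\lambda s}f(s)\,ds=O(\lambda e^{-\lambda})$.

Fix $d\in(0,1)$. The entire function $\int_0^de^{\lambda(d-s)}f(s)\,ds$ has exponential type and is bounded for $\operatorname{Re}\lambda\le0$. By the last estimate, it is also bounded on the positive real axis. The Phragmén–Lindelöf principle bounds it in the two remaining quadrants, so it is constant. It tends to $0$ as $\lambda\to-\infty$, and hence it vanishes. Therefore $f=0$ almost everywhere on $(0,d)$.

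Letting $d\to1$ and using right continuity gives $\tau_1=\tau_2$ on $(0,1)$. All subsequential limits coincide, which proves the theorem. ∎
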